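# Determining the Number of States in Nonparametric Hidden Markov Models via Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fuh and Kao (2024) select the number of states of a hidden Markov model (HMM) by maximizing the marginal likelihood. Their theorem gives consistency in probability when the emission densities belong to a known, smooth, finite-dimensional family. We remove the parametric family. With a fixed random histogram prior, the marginal likelihood estimator is strongly consistent for every HMM with a positive invertible transition matrix and linearly independent emission densities. No smoothness, boundedness or moment condition is needed, and the prior on the transition matrix may be flat. For a class that includes the heterogeneous Gaussian HMM, no upper bound on the number of states is needed, and both the Bayes factors and the probability of error decay faster than every power of the sample size. We also show that the usual priors on the number of bins make the method inconsistent, and that our conditions on this prior have the optimal order of growth.

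## 1. Introduction

The number of hidden states of an HMM often has a scientific meaning, while the shape of the noise is a nuisance. A parametric order selection method ties the two together: if the assumed emission family is wrong, additional states can be used to correct its shape. This paper shows that the marginal likelihood method can determine the number of states without knowledge of the emission family.

### 1.1 Recap of HMM and Notations

Let $\mathcal Q_K$ be the set of $K\times K$ transition matrices with positive entries, and let $\mu(Q)$ be the invariant law of $Q\in\mathcal Q_K$. The hidden process $(X_t)$ is a stationary Markov chain with transition matrix $Q$. Given this chain, the observations $Y_t$ are independent with densities $f_{X_t}$. The likelihood is
$$
p(y_{1:n}\mid Q,f)=\sum_{x_{1:n}}\mu_{x_1}(Q)f_{x_1}(y_1)\prod_{t=2}^n q_{x_{t-1}x_t}f_{x_t}(y_t).
$$
We take the observations in $[0,1)$; Section 2.2 treats other spaces. The true quantities are written $K^*,Q^*,\mu^*,f_k^*$, with probability $P^*$, expectation $E^*$ and joint density $p^*$.

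### 1.2 Brief Literature Review

For parametric HMMs, strongly consistent penalized estimators of the order were given by Gassiat and Boucheron (2003) and by Chambaz, Garivier and Gassiat (2009). Fuh and Pang (2026) study BIC for nested parametric models with nonsingular Fisher information. Gassiat and Rousseau (2014) and van Havre et al. (2016) analyze the posterior of an overfitted parametric HMM.

The closest work is Theorem 1 of Chen, Fuh and Kao (2024). It assumes a twice differentiable emission family indexed by a compact subset of $\mathbb R^d$, several moment conditions, and a prior that keeps all transition probabilities above a fixed $\epsilon>0$. It states that the Bayes factor of $K$ against $K^*$ is $O_{P^*}(e^{-cn})$ for $K<K^*$ and $O_{P^*}(n^{-(K-K^*)d/2})$ for $K>K^*$, and deduces consistency in probability.

Nonparametric HMMs are identifiable when the transition matrix is invertible and the emission laws are linearly independent (Gassiat, Cleynen and Robin, 2016). Lehéricy (2019) gives strongly consistent least squares and spectral estimators of their order, based on a penalty or threshold that depends on $n$. His results allow zeros in the transition matrix, and his least squares method assumes bounded densities. The Bayesian theory of Vernet (2015) and of Moss and Rousseau (2024) takes the order as known. We know of no earlier consistency theorem for the marginal likelihood estimator of the order of a nonparametric HMM.

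### 1.3 Histogram Hidden Markov Models

If the observations are sorted into $J$ bins, the binned sequence is an HMM on $J$ letters with the same hidden chain. Histogram emissions therefore give a correctly specified model for the binned data. This device comes from Gassiat, Rousseau and Vernet (2018), and Moss and Rousseau (2024) applied it to HMMs.

No fixed set of bins separates the states of every HMM, so $J$ must be unbounded. Asymptotics in fixed dimension are then insufficient. An overfitted model can split a state in two and represent its emission density as an average of two histograms. Such an average can have a prior density larger than that of a single histogram by a factor of about $(4/e)^J$, while the split costs only a power of $n$. The Bayes factor must therefore be controlled jointly in $n$ and $J$.

### 1.4 Outline

Section 2 defines the method. Section 3 states the results and explains the proof, and Section 4 concludes. The Appendix proves the theorems from three key lemmas, which are proved in the Supplement.

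### 1.5 Contributions

(1) We prove strong consistency of the marginal likelihood method, with a bound on the probability of error, without a parametric emission family. (2) Under a mild further condition, we obtain stretched exponential rates and remove the upper bound on the order. (3) We show that the conditions on the prior are optimal in order of growth. (4) We bound the overfitted Bayes factor uniformly in the dimension of the emission parameter.

## 2. Model Selection via Marginal Likelihood

### 2.1 Marginal Likelihood Method

At *level* $j\ge1$, divide $[0,1)$ into $J=2^j$ intervals of equal length, called cells. Given $K$, the prior is as follows.

- The transition matrix has density $\nu_K$ on $\mathcal Q_K$.
- Independently, a level $j$ is drawn with probability $w_K(j)$.
- Given $j$, the rows of a $K\times J$ stochastic matrix $F$ are independent and uniform on the simplex. The density $f_k$ equals $JF_{ky}$ on cell $y$.

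This prior is proper and does not depend on $n$. Let $p_{K,j}$ be the likelihood integrated over $(Q,F)$ at level $j$. The marginal likelihood and the estimator are
$$
p_K(y_{1:n})=\sum_{j\ge1}w_K(j)\,p_{K,j}(y_{1:n}),\qquad
\hat K_n=\arg\max_{1\le K\le\overline K}p_K(Y_{1:n}).
$$
We write $\mathrm{BF}_K(n)=p_K(Y_{1:n})/p_{K^*}(Y_{1:n})$.

### 2.2 Discussions of the Method

The proof of Theorem 1 uses only that each cell splits into two cells of equal measure and that the cells generate the $\sigma$-field. Real observations can be mapped to $(0,1)$ by the logistic function. Vectors can be mapped to a cube, whose coordinates are halved in turn. Counts can be made continuous by adding independent uniform variables on $[0,1)$. These operations preserve both the hidden chain and linear independence of the emission laws.

## 3. Theoretical Study of the Marginal Likelihood Estimator

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the true model, the prior and, unless stated otherwise, $K$. They never depend on $n$ or on the level.

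### 3.1 Consistency and Rate of Convergence

Throughout, $(a_j)$ is a sequence with $a_1>0$ and $a_{j+1}\ge2a_j$. Our conditions are the following.

1) $Q^*$ has positive entries and is invertible.

2) The densities $f_1^*,\dots,f_{K^*}^*$ are linearly independent in $L^1$.

3) Each $\nu_K$ is bounded, and $\nu_{K^*}$ is bounded away from zero near $Q^*$.

4) One of the following holds:

   (A) $w_K(j)\propto e^{-Ka_j}$ and $2^{-j}a_j\to\infty$;

   (B) $w_K(j)\propto e^{-a_j}$ and $2^{-j}\log a_j\to\infty$.

Under 1) and 2), the density of $(Y_1,Y_2)$ is a kernel of rank $K^*$. Hence no HMM with fewer states generates the data.

**Theorem 1.** *Assume conditions 1)–4). For each $K\ne K^*$ there are $c,C>0$ such that the following hold for all $n$.*

*1) If $K<K^*$, then*
$$
P^*\{\mathrm{BF}_K(m)>e^{-cm}\text{ for some }m\ge n\}\le Ce^{-cn}.\tag{1}
$$

*2) If $K>K^*$, then*
$$
P^*\{\mathrm{BF}_K(m)>m^{-c}\text{ for some }m\ge n\}\le Cn^{-c}.\tag{2}
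$$

*Consequently, for fixed $\overline K\ge K^*$, we have $P^*\{\hat K_m\ne K^*\text{ for some }m\ge n\}\le Cn^{-c}$, and $\hat K_n\to K^*$ almost surely.*

The rate improves when the true densities are not too close to histograms. Let $\bar f=\sum_k\mu_k^*f_k^*$, let $\bar f_j$ be its average over the cells of level $j$, and put $b_j=\|\bar f_{j+1}-\bar f_j\|_1$.

**Theorem 2.** *Assume conditions 1)–3), and take $w_K(j)\propto\exp(-Kj2^j)$. Suppose that $b_j\ge c2^{-\beta j}$ for some $\beta>0$ and all large $j$. Put $t_n=n^{1/(2\beta+1)}(\log n)^{2\beta/(2\beta+1)}$. Then*
$$
P^*\Big\{\max_{K\le n,\ K\ne K^*}\mathrm{BF}_K(n)>e^{-ct_n}\Big\}\le Ce^{-ct_n}.\tag{3}
$$
*In particular, the estimator with $\overline K=n$ is strongly consistent.*

*If also $\beta\le1$, the $f_k^*$ are $\beta$-Hölder and bounded away from zero, and the $\nu_K$ are flat, then $P^*\{\mathrm{BF}_K(n)\ge e^{-Ct_n}\}\to1$ for each $K>K^*$.*

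**Remark 1.** The distinctness and mixture identifiability conditions of Chen, Fuh and Kao imply our condition 2). Indeed, a linear relation among the $f_k^*$ would let one change the weights of their mixture without changing the mixture. Their condition on $\nu_K$ implies our condition 3), which also admits the flat Dirichlet prior used in their simulations. Thus Theorem 1 covers every process in their theorem with $\det Q^*\ne0$, without knowledge of its emission family. Some rank condition is unavoidable here, since a chain with identical rows produces independent data, which form a one-state nonparametric HMM.

**Remark 2.** If $\bar f$ is continuously differentiable and nonconstant on some interval, then $b_j\ge c2^{-j}$ for large $j$. This holds for every Gaussian HMM, with equal or unequal variances, after the logistic transformation. For these models, under conditions 1)–3), the bound in (3) is $\exp\{-cn^{1/3}(\log n)^{2/3}\}$.

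**Remark 3.** We do not use the exponent $(K-K^*)d/2$ of Chen, Fuh and Kao, which does not hold in general. Take $N(\theta,1)$ emissions, a uniform prior on $\theta\in[-1,1]$, $\theta^*=0$, $K^*=1$, $K=2$, and their prior on $Q$. The set
$$
\{|\theta_1-\theta_2|\le n^{-1/4},\ |\mu_1\theta_1+\mu_2\theta_2|\le n^{-1/2}\}
$$
has prior mass of order $n^{-3/4}$. On this set, the likelihood ratio to $p^*$ has second moment $E\exp(\sum_t\theta_{X_t}\theta_{X_t'})$, where $X,X'$ are independent copies of the hidden chain. The summands are $O(n^{-1/2})$ with mean at most $1/n$, so this moment is bounded by sub-Gaussian concentration for uniformly ergodic chains. By the Paley–Zygmund inequality, $p_2/p^*\ge cn^{-3/4}$ with probability bounded away from zero. Since $p_1/p^*=O_{P^*}(n^{-1/2})$, the Bayes factor is not $O_{P^*}(n^{-1/2})$.

### 3.2 Illustration of the Proof Strategy

Let $F^{*j}$ be the $K^*\times2^j$ matrix of true cell probabilities. Its left null space decreases with $j$, and by condition 2) these spaces intersect in $\{0\}$. So there is a first level $j_0\ge1$ at which $F^{*j}$ has rank $K^*$. The central estimate is the following.

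**Proposition 1.** *Assume conditions 1)–3), and let $K>K^*$. There are $s\in(0,1]$ and $\kappa,C>0$ such that, for all $n\ge1$ and $j\ge j_0$,*
$$
E^*\max_{n\le m\le2n}\left\{\frac{p_{K,j}(Y_{1:m})}{p_{K^*,j}(Y_{1:m})}\right\}^s\le e^{C2^j}n^{-\kappa}.
$$

Condition 4) neutralizes the factor $e^{C2^j}$. Under (A), the weights $w_K(j)$ absorb it. Under (B), only levels with $2^j=o(\log n)$ matter.

We prove the proposition by comparing prior masses with the help of tests. This method goes back to Schwartz (1965), and Chambaz and Rousseau (2008) used it for order selection. For the link between volumes and marginal likelihoods of singular models, see Watanabe (2009). Routine bounds lose a factor of order $\exp\{CJ\log(n/J)\}$. Three steps reduce the loss to $e^{CJ}$ and gain a power of $n$.

(i) On a fixed coarse partition, we deform the $K$-state parameter space so that approximate representations of the truth become approximate representations of any prescribed nearby $K^*$-state model. This gives many disjoint copies of the set of approximate representations, all lying near a hypersurface. Their volume is thus bounded without describing the nonidentifiable set and without any mixing assumption.

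(ii) The remaining emission coordinates satisfy $K^*$ independent approximate linear constraints per cell. We integrate them out, using a separate scale for each cell.

(iii) A filter stability argument gives a lower bound for $p_{K^*,j}$ with the same scales, even if some cells have tiny or zero probability.

### 3.3 Discussion on Choice of Priors

Neither alternative in condition 4) can be replaced by a condition of smaller order.

**Theorem 3.** *Let $\nu_2$ be flat, and suppose that one of the following holds:*

*(A′) $w_K(j)\propto e^{-Ka_j}$ and $\lim2^{-j}a_j<\log(4/e)$;*

*(B′) $w_K(j)\propto e^{-a_j}$ and $\limsup2^{-j}\log a_j<1/6$.*

*Let the $Y_t$ be independent with density $1+\theta(2y-1)$, so that $K^*=1$. If $\theta>0$ is small enough, then $\mathrm{BF}_2(n)\to\infty$ almost surely.*

In particular, the familiar weights $e^{-cJ}$ and $e^{-cJ\log J}$ give an inconsistent method when they are used for every $K$. The weights $e^{-cKJ\log J}$ give a consistent method for every $c>0$.

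## 4. Conclusions

The marginal likelihood determines the number of states of an HMM without a parametric model for the emissions. It suffices that the prior charge each state slightly more than a constant per bin, and a small constant charge is not enough. We have not determined the best exponent in (2), or whether a sufficiently large constant charge suffices for all true models.

## Appendix A. Proofs of Consistency Theorems

### A.1 Preliminaries

Write $r=K^*$ and $J=2^j$. Let $Y_t^j$ be the level-$j$ cell containing $Y_t$. Let $P_{K,j}$ be the joint law of the parameters, hidden chain and data under the prior at level $j$. Let $f_{k,j}^*$ be the cellwise average of $f_k^*$, and let $p_j^*$ be the HMM density with parameters $Q^*$ and $(f_{k,j}^*)$. Densities are evaluated at $Y_{1:n}$ unless another sample size is shown.

The density $p_j^*$ gives the binned data their true law. Hence, if $j\le j'$ and $\mathcal A$ is determined by $Y^{j'}_{1:n}$, then $1_{\mathcal A}(p_{K,j}/p^*_{j'})(Y_{1:m})$, $m\ge n$, is a nonnegative $P^*$-supermartingale with mean at most $P_{K,j}(\mathcal A)$. The maximal inequality gives
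$$
P^*\Big\{\mathcal A,\ \sup_{m\ge n}\frac{p_{K,j}}{p_{j'}^*}(Y_{1:m})>u\Big\}\le\frac{P_{K,j}(\mathcal A)}u.\tag{4}
$$

If two HMM densities $p,p'$ have the same hidden chain and emissions $f_k,f_k'$, convexity of $(u,v)\mapsto u^2/v$ gives
$$
\int\frac{p^2}{p'}\le\Big(\max_k\int\frac{f_k^2}{f_k'}\Big)^n.\tag{5}
$$

Put $\rho_n(J)=J\log(e+n/J)$. This is increasing in $J$, is at least $\log(e+n)$, and is $o(n)$ when $J=o(n)$. Under condition 4), there are $O(\log n)$ levels with $a_j\le2n$. They satisfy $2^j=o(n)$ uniformly, and $2^j=o(\log n)$ uniformly under (B).

**Lemma 1.** *For all $n,j$ and all data, $p_{r,j}\ge e^{-C\rho_n(J)}p_j^*$. Consequently,*
$$
p_r\ge w_r(j)p_{r,j}\ge\exp\{-ra_j-C\rho_n(J)\}\,p_j^*.\tag{6}
$$

*Proof.* Put $\zeta=J/(n+J)$. Restrict the prior to $\|Q-Q^*\|\le c/n$ and to $F\ge(1-\zeta)F^{*j}$ entrywise. This set has mass at least $cn^{-r(r-1)}\zeta^{r(J-1)}$. Comparing hidden paths term by term, the likelihood on it is at least $c(1-\zeta)^np_j^*\ge ce^{-J}p_j^*$. ∎

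For a triple $\phi=(\mu,Q,G)$, where $G$ is an emission matrix on a finite alphabet, let $D_z$ be the diagonal matrix formed from column $z$ of $G$. For a word $v=v_1\cdots v_k$, define the *moment*
$$
M_\phi(v)=\mu D_{v_1}QD_{v_2}\cdots QD_{v_k}\mathbf 1.
$$
Let $\hat M_N(v)$ be the frequency of $v$ among the words starting at times $1,\dots,N$. Let $\hat\mu$ be the empirical law of $X_1,\dots,X_N$.

**Lemma 2.** *For any finite-alphabet HMM with parameters $(Q,G)$, each of*
$$
|\hat M_N(v)-M_{(\hat\mu,Q,G)}(v)|\qquad\text{and}\qquad|(\hat\mu Q-\hat\mu)_k|
$$
*exceeds $u>0$ with probability at most $Ce^{-cNu^2}$, where $c,C$ depend only on the length $|v|$. Under $P^*$, for any finite partition of the observations, the same bound holds for $|\hat M_N(v)-E^*\hat M_N(v)|$, with constants depending only on $|v|$ and $Q^*$.*

*Proof.* Given $X_{1:t}$ and the observations before $t$, the word starting at $t$ equals $v$ with probability $M_{(\delta_{X_t},Q,G)}(v)$. The centered indicators are bounded martingale differences along each residue class modulo $|v|$. Likewise, $N(\hat\mu-\hat\mu Q)$ differs by a bounded term from the martingale $\sum_{t\le N}(\delta_{X_{t+1}}-\delta_{X_t}Q)$. Apply Azuma's inequality. Under $P^*$, use also $\|\hat\mu-\mu^*\|\le C\|\hat\mu Q^*-\hat\mu\|$. ∎

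**Lemma 3.** *Assume conditions 1)–4), and fix $K$ and $\epsilon>0$. With $P^*$-probability at least $1-Ce^{-cn}$,*
$$
\sum_{j:\,a_j>\epsilon n}w_K(j)p_{K,j}\le e^{-cn}p_r.
$$

*Proof.* We may take $n$ large. Let $j_+$ be the first level with $a_j>\epsilon n$. Fix an integer $b\ge1$ with $r2^{1-b}\le1/8$, and put $j_-=j_+-b$. Then $j_-\to\infty$ and $ra_{j_-}\le\epsilon n/8$. By (6), $p_r\ge e^{-\epsilon n/4}p^*_{j_-}$.

Choose $\delta>0$ with $3\delta(b+k)^2\le2^{k-1}\epsilon$ for all $k\ge0$. Since $|f^*_{k,i+1}-f^*_{k,i}|\le f^*_{k,i}$,
$$
\int (f^*_{k,i+1})^2/f^*_{k,i}\le1+\|f^*_{k,i+1}-f^*_{k,i}\|_1.
$$
The right side tends to one by $L^1$ martingale convergence. So (5) gives $E^*(p^*_{i+1}/p^*_i)\le e^{\delta n}$ for all $i\ge j_-$. By Markov's inequality and a union bound, outside an event of probability $Ce^{-\delta n}$,
$$
\frac{p^*_{i+1}}{p^*_i}\le e^{2\delta n(i-j_-+1)}\quad(i\ge j_-),\qquad
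\frac{p_{K,j}}{p_j^*}\le e^{\delta n(j-j_-)}\quad(j>j_-).
$$
For $j=j_++k$ we then have $p_{K,j}\le e^{3\delta n(b+k)^2}p^*_{j_-}$, while $w_K(j)\le Ce^{-2^k\epsilon n}$. The sum over $k\ge0$ is at most $Ce^{-\epsilon n/2}p^*_{j_-}\le Ce^{-\epsilon n/4}p_r$. ∎

### A.2 Proof of (1) ($K<K^*$)

As in Lehéricy (2019), we detect a deficit of states through the rank of the law of two consecutive observations.

**Lemma 4.** *Assume conditions 1)–4). Let $\mathcal J=\{j:a_j\le\epsilon n\}$ if $K<r$, and let $\mathcal J=\{j:j<j_0\}$ if $K>r$. If $\epsilon>0$ is small enough, then with $P^*$-probability at least $1-Ce^{-cn}$,*
$$
\sum_{j\in\mathcal J}w_K(j)p_{K,j}\le e^{-cn}p_r.
$$

*Proof.* At level $j_0$, the true matrix of pair probabilities is
$$
M_2^*=(F^{*j_0})^\top\operatorname{diag}(\mu^*)Q^*F^{*j_0}.
$$
It has rank $r$ and the same row space as $F^{*j_0}$.

Let $\mathcal C$ consist of the matrices of rank less than $r$ together with, when $j_0>1$, the matrices whose columns agree on the two halves of every cell of level $j_0-1$. This set is closed. It does not contain $M_2^*$, since otherwise $F^{*(j_0-1)}$ would have rank $r$.

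Under $P_{K,j}$ with $K<r$ or $j<j_0$, let $G$ be the emission matrix of $(Y_t^{j_0})$. Then $G^\top\operatorname{diag}(\hat\mu)QG\in\mathcal C$. Let $\mathcal A$ be the event that the empirical pair matrix is within $\frac12\operatorname{dist}(M_2^*,\mathcal C)$ of $M_2^*$. Lemma 2 gives
$$
P^*(\mathcal A^c)+P_{K,j}(\mathcal A)\le Ce^{-2c_1n},
$$
with $c_1>0$ independent of $j$.

Put $j'=\max(j,j_0)$. By (4), $p_{K,j}\le e^{-c_1n}p^*_{j'}$ except with probability $Ce^{-c_1n}$. If $\epsilon\le\min\{1,c_1/(4r)\}$ and $n$ is large, (6) gives $p^*_{j'}\le e^{c_1n/2}p_r$ for all $j\in\mathcal J$. Sum over these $O(\log n)$ levels. ∎

For $K<r$, Lemmas 3 and 4 cover all levels. Summing their exceptional probabilities over the sample sizes $m\ge n$ proves (1).

### A.3 Proof of (2) ($K>K^*$)

Let $j_1\ge j_0$ be the first level at which at least two cells have positive probability. It exists because the emissions have densities, and it equals $j_0$ when $r\ge2$.

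Merge all null cells of level $j_1$ into one non-null cell. This gives a fixed *coarse partition* with $L\ge2$ classes, all of positive probability. Let $Z_t$ be the class of $Y_t$. The true $r\times L$ emission matrix $G^*$ of $(Z_t)$ has rank $r$. Put
$$
\Delta=r(r-1)+r(L-1).
$$

Fix $j\ge j_1$ and write $F^*=F^{*j}$. For each cell $y$, define
$$
g_y=\sum_{k=1}^rF^*_{ky},\qquad\sigma_y=\frac1n+\sqrt{\frac{g_y}n}.
$$
From each coarse class remove one cell with the largest $g_y$. Let $\mathcal I$ be the set of the remaining $J-L$ cells, and put
$$
V=n^{-\Delta/2}\Big\{(J-1)!\prod_{y\in\mathcal I}\sigma_y\Big\}^r.
$$
The next two lemmas are proved in the Supplement. They assume conditions 1)–3), $j\ge j_1$, $x\ge0$, and $J\le\epsilon n$ for a sufficiently small fixed $\epsilon>0$. Their constants do not depend on $x$. Since $J\ge2$, taking $\epsilon$ small forces $n$ to be large.

**Lemma 5.** *Let $K>r$. There is a constant $\gamma\in(0,1]$ such that, for all such $n,j,x$, some event $\mathcal A$ determined by $Y^j_{1:n}$ satisfies*
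$$
P^*(\mathcal A^c)\le C(e^{-x}+e^{-cn}),\qquad
P_{K,j}(\mathcal A)\le e^{CJ+2x}n^{-\gamma/2}V+Ce^{-cn}.
$$

**Lemma 6.** *With $P^*$-probability at least $1-e^{-x}$,*
$$
\min_{m\le2n}\frac{p_{r,j}}{p_j^*}(Y_{1:m})\ge e^{-CJ-x}V.
$$

*Proof of Proposition 1.* Let $R=\max_{n\le m\le2n}(p_{K,j}/p_{r,j})(Y_{1:m})$. It suffices to show, for some $C\ge1$, that
$$
P^*\{R>e^{C(J+x)}n^{-\gamma/2}\}\le Ce^{-x}\qquad(x\ge0).\tag{7}
$$
Integrating this tail with $s=1/(2C)$ then gives the proposition.

For a hidden path of length $m$, let $n_{ky}$ count the times with state $k$ and cell $y$, and let a dot denote summation. Integrating out $F$ gives
$$
J^{-m}p_{K,j}(Y_{1:m})=E\prod_{k=1}^K\frac{\prod_yn_{ky}!}{n_{k\cdot}!}\binom{n_{k\cdot}+J-1}{J-1}^{-1},\tag{8}
$$
where the expectation is over the prior law of the path. There are three cases.

*Case 1: $J+x>\epsilon n$.* Multinomial coefficients with $K$ parts and total $m$ lie in $[1,K^m]$. Hence the product of the factorial ratios in (8) is within a factor $K^m$ of $\prod_yn_{\cdot y}!/m!$. The product of the binomial coefficients lies in $[1,2^{m+KJ}]$. Applying this to both models gives $R\le(2Kr)^{2n}2^{rJ}$, which implies (7).

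*Case 2: $j_0\le j<j_1$.* Here $r=1$, and almost surely all observations lie in one cell. Some state has $n_{k\cdot}\ge m/K$, so (8) gives
$$
\frac{p_{K,j}}{p_{1,j}}(Y_{1:m})\le K^{J-1}E\frac1{1+\min_kn_{k\cdot}}.
$$
Let $q$ be the smallest entry of $Q$. Given $Q$, each $n_{k\cdot}$ stochastically dominates a binomial $(m,q)$ variable. The conditional expectation is therefore at most $K/(mq)$. The prior probability of $q<m^{-1/2}$ is at most $Cm^{-1/2}$. Thus $R\le CK^Jn^{-1/2}$, which implies (7).

*Case 3: $j\ge j_1$ and $J+x\le\epsilon n$.* Since $\sigma_y\ge1/n$, we have $V\ge e^{-C\rho_n(J)}\ge e^{-C\rho_n(\epsilon n)}$. For small $\epsilon$, both terms $e^{-cn}$ in Lemma 5 are therefore absorbed by the other terms. By (4), outside an event of probability $Ce^{-x}$,
$$
\sup_{m\ge n}\frac{p_{K,j}}{p_j^*}(Y_{1:m})\le e^{CJ+3x}n^{-\gamma/2}V.
$$
Dividing by the bound in Lemma 6 proves (7). ∎

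*Proof of (2).* Apply Lemma 3 with $\epsilon=1$, and Lemma 4, at each sample size $m\in[n,2n]$. Outside an event of probability $Ce^{-cn}$, all these $m$ satisfy $\mathrm{BF}_K(m)\le2e^{-cn}+R_n$, where
$$
R_n=\sum_{j\ge j_0,\ a_j\le2n}\frac{w_K(j)}{w_r(j)}\max_{n\le m\le2n}\frac{p_{K,j}}{p_{r,j}}(Y_{1:m}).
$$
Since $s\le1$, Proposition 1 gives
$$
E^*R_n^s\le n^{-\kappa}\sum_{j:\,a_j\le2n}\Big\{\frac{w_K(j)}{w_r(j)}\Big\}^se^{C2^j}.
$$
Under (A), the sum is at most $C\sum_je^{-sa_j+C2^j}<\infty$. Under (B), it is $n^{o(1)}$. In either case,
$$
P^*\{R_n>n^{-\kappa/(4s)}\}\le Cn^{-\kappa/4}.
$$
Summing over the blocks $[2^in,2^{i+1}n]$, $i\ge0$, proves (2). A union bound over $K\le\overline K$ completes the proof of Theorem 1. ∎

### A.4 Proof of Theorem 2

On each level-$j$ cell, let $\psi$ equal $+1$ on a half with the larger $\bar f$-mass, and $-1$ on the other half. Then $E^*\psi(Y_t)=b_j$. Under $P_{K,i}$ with $i\le j$, the $\psi(Y_t)$ are independent fair signs.

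The event $\{\sum_{t\le n}\psi(Y_t)\ge nb_j/2\}$ thus has $P_{K,i}$-probability at most $e^{-nb_j^2/8}$. By Lemma 2, its complement has $P^*$-probability at most $Ce^{-cnb_j^2}$. The argument for (4), applied to the mixture over $i\le j$, gives
$$
P^*\Big\{\sum_{i\le j}w_K(i)p_{K,i}>e^{-nb_j^2/16}p^*_{j+1}\Big\}\le Ce^{-cnb_j^2},\tag{9}
$$
with constants independent of $K$.

Choose $2^j$ within a factor two of $\delta(n/\log n)^{1/(2\beta+1)}$. For large $n$,
$$
nb_j^2\ge c\delta^{-2\beta}t_n,\qquad a_{j+1}+\rho_n(2^{j+1})\le C\delta t_n.
$$
Fix $\delta>0$ small. By (6), (9) and a union bound, with probability at least $1-Ce^{-ct_n}$ the levels $i\le j$ contribute at most $e^{-ct_n}$ to $\mathrm{BF}_K(n)$, for all $K\le n$.

For $i>j$ we have $a_i\ge ct_n$ and $\rho_n(2^i)\le Ca_i$. Also $w_K(i)\le e^{-K(a_i-a_1)}\le e^{-Ka_i/2}$. By (6) and $E^*(p_{K,i}/p_i^*)\le1$, a sufficiently large constant $K_1$ satisfies
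$$
E^*\sum_{K>K_1}\sum_{i>j}\frac{w_K(i)p_{K,i}}{p_r}\le\sum_{K>K_1}\sum_{i>j}e^{-(K/2-C)a_i}\le Ce^{-ct_n}.
$$
For each of the finitely many $K$ with $r<K\le K_1$, Proposition 1 gives
$$
E^*\Big\{\sum_{i>j}\frac{w_K(i)p_{K,i}}{p_r}\Big\}^s\le C\sum_{i>j}e^{-sa_i+C2^i}\le Ce^{-ct_n}.
$$
Markov's inequality, together with (1) for $K<r$, proves (3). Strong consistency follows from the Borel–Cantelli lemma.

For the lower bound, split a true state so as to write the truth as a $K$-state HMM with positive transitions. The proof of Lemma 1 applies to this representation and gives $p_K\ge e^{-Ct_n}p_j^*$. By (5),
$$
E^*(p^*/p_j^*)\le(1+C2^{-2\beta j})^n\le e^{Ct_n}.
$$
Finally, $E^*(p_r/p^*)\le1$. Two applications of Markov's inequality finish the proof. ∎

### A.5 Proof of Theorem 3

*Step 1: the gain from splitting a state.* Let $n_y$ be the number of observations in cell $y$. We claim that, for all data,
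$$
\frac{p_{2,j}}{p_{1,j}}\ge\frac c{nJ}\prod_{y=1}^J\frac{4J(n_y+1)}{e(n+2J)}.\tag{10}
$$
Restrict $Q$ to have rows $(u,1-u)$ and $(u',1-u')$, with $u\in[0.1,0.9]$ and $|u-u'|\le1/(20n)$. The likelihood is then at least half that of independent observations with cell probabilities $\bar F=uF_1+(1-u)F_2$. The $\mathrm{Beta}(J,J)$ density is at most $2J$. Letting $u$ have this law, independently of $F$, we obtain
$$
J^{-n}p_{2,j}\ge\frac c{nJ}\,E\Big[\prod_y\bar F_y^{n_y};\ 0.1\le u\le0.9\Big].
$$

Construct $(u,F_1,F_2)$ by normalizing $2J$ independent standard exponential variables $\xi_{ky}$. Then $\bar F$ is $\mathrm{Dirichlet}(2,\dots,2)$. Moreover, $u=\sum_y\bar F_yU_y$, where the variables $U_y=\xi_{1y}/(\xi_{1y}+\xi_{2y})$ are independent uniforms, independent of $\bar F$. Given $\bar F$, the variable $u$ has mean $1/2$ and variance at most $1/12$. By Chebyshev's inequality, it lies in $[0.1,0.9]$ with conditional probability at least $0.4$. Hence
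$$
\frac{p_{2,j}}{p_{1,j}}\ge\frac c{nJ}\,\frac{\Gamma(2J)\Gamma(n+J)}{\Gamma(J)\Gamma(n+2J)}\prod_y(n_y+1).
$$
Now (10) follows from $\Gamma(2J)/\Gamma(J)\ge c(4J/e)^J$ and $\Gamma(n+J)/\Gamma(n+2J)\ge(n+2J)^{-J}$.

Let $\lambda=\lim2^{-j}a_j$ under (A′), and let $\lambda=0$ under (B′). Then $w_2(j)/w_1(j)\ge ce^{-\lambda J}$. Since $\log(4/e)>1/3$, for small $\theta$ we can choose $g$ with
$$
\max(\lambda,1/3)<g<\log(4/e)+\log(1-2\theta).
$$
Choose $M$ with $(g-\lambda)M>1$, taking $M=3$ under (B′).

By Chernoff's bound and Borel–Cantelli, almost surely for all large $n$, every cell at every level with $J\le\sqrt n$ has $n_y\ge(1-2\theta)n/J$. Then (10) gives
$$
\frac{w_2(j)p_{2,j}}{w_1(j)p_{1,j}}\ge\frac{ce^{(g-\lambda)J}}{nJ}\longrightarrow\infty,
$$
uniformly over $M\log n<J\le\sqrt n$.

*Step 2: the other levels contribute $o(p_1)$ almost surely.* Let $j$ be the last level with $2^j\le M\log n$. Here $b_j=\theta2^{-j-1}$, so $nb_j^2\ge cn/(\log n)^2$. Under either assumption, $a_{j+1}\le n^{1-c}$ for large $n$. By (6), (9) and Borel–Cantelli, the levels up to $j$ contribute $o(p_1)$.

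Next choose $j'$ with $2^{j'}\asymp n^{1/3}$. Since $a_{i+1}\ge2a_i$,
$$
\sum_{2^i>\sqrt n}w_1(i)\le Ce^{-c\sqrt n}w_1(j').
$$
By Markov's inequality and Borel–Cantelli, these levels eventually contribute at most $Cn^2e^{-c\sqrt n}w_1(j')p^*$. In the same way, (5) and Lemma 1 give $p^*\le e^{Cn^{1/3}\log n}p_{1,j'}$ eventually. So these levels also contribute $o(p_1)$. Together with Step 1, this proves $p_2/p_1\to\infty$. ∎

## References

Anandkumar, A., Hsu, D. and Kakade, S. M. (2012). A method of moments for mixture models and hidden Markov models. *Proceedings of COLT*.

Atar, R. and Zeitouni, O. (1997). Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.* 33.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.

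Chambaz, A., Garivier, A. and Gassiat, E. (2009). A minimum description length approach to hidden Markov models with Poisson and Gaussian emissions. Application to order identification. *J. Statist. Plann. Inference* 139.

Chambaz, A. and Rousseau, J. (2008). Bounds for Bayesian order identification with application to mixtures. *Ann. Statist.* 36.

Chen, Y., Fuh, C.-D. and Kao, C.-L. M. (2024). Determine the number of states in hidden Markov models via marginal likelihood. arXiv:2405.12343.

Fuh, C.-D. and Pang, T. (2026). Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.

Gassiat, E. and Boucheron, S. (2003). Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inform. Theory* 49.

Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.* 26.

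Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli* 20.

Gassiat, E., Rousseau, J. and Vernet, E. (2018). Efficient semiparametric estimation and model selection for multidimensional mixtures. *Electron. J. Stat.* 12.

Lehéricy, L. (2019). Consistent order estimation for nonparametric hidden Markov models. *Bernoulli* 25.

Moss, D. and Rousseau, J. (2024). Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models. *Electron. J. Stat.* 18.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

van Havre, Z., Rousseau, J., White, N. and Mengersen, K. (2016). Overfitting hidden Markov models with an unknown number of states. arXiv:1602.02466.

Vernet, E. (2015). Posterior consistency for nonparametric hidden Markov models with finite state space. *Electron. J. Stat.* 9.

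Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

## Supplement: Proofs for the Key Lemmas

### S1. A Volume Bound on the Coarse Partition

Fix $K>r$ and put $\ell=2r+4$. Let $\mathbb A$ be the affine space of real triples $\phi=(\mu,Q,G)$, of sizes $1\times K$, $K\times K$ and $K\times L$, with all row sums equal to one. Let $\mathbb A_+$ be its nonnegative part, a compact convex set. The moments $M_\phi(v)$ are polynomials on $\mathbb A$.

Write $M^*$ for the moments of $\phi^*=(\mu^*,Q^*,G^*)$. Define
$$
d(\phi)=\max\Big\{\|\mu Q-\mu\|_\infty,\ \max_{|v|\le\ell}|M_\phi(v)-M^*(v)|\Big\},\qquad
d_0(Q,G)=\min_\mu d(\mu,Q,G),
$$
where the minimum is over probability vectors.

**Lemma 7.** *There is $\gamma\in(0,1]$ such that, for all $\eta>0$, the pairs of stochastic matrices with $d_0(Q,G)\le\eta$ have Lebesgue measure at most $C\eta^{\Delta+\gamma}$.*

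*Proof.* We may take $\eta$ small. Put $T_\eta=\{\phi\in\mathbb A_+:d(\phi)\le\eta\}$. Since $d$ is Lipschitz on $\mathbb A_+$, each pair with $d_0\le\eta$ has a section in $T_{C\eta}$ of $\mu$-volume at least $c\eta^{K-1}$. It therefore suffices to prove
$$
\operatorname{vol}(T_\eta)\le C\eta^{K-1+\Delta+\gamma}.\tag{11}
$$

*Step 1: the $r$-state model is regular.* Let $u=(Q',G')$ range over a small ball about $u^*=(Q^*,G^*)$ in the $\Delta$-dimensional affine space of pairs with row sums one. Negative entries of $G'$ are allowed. Put $\mu'=\mu(Q')$, and write $M_u$ for the moments of $(\mu',Q',G')$.

Choose an $L\times r$ matrix $h$ with $G^*h=I$ and $h\mathbf 1=\mathbf 1$. Such a matrix is obtained from any right inverse $h_0$ by adding $\mathbf 1-h_0\mathbf 1$ to its first column.

We use the spectral identity of Anandkumar, Hsu and Kakade (2012). Let $M_3(z)$ be the matrix of moments of three-letter words with middle letter $z$. Near $u^*$,
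$$
\big(h^\top M_3(z)h\big)\Big(\sum_{z'}h^\top M_3(z')h\Big)^{-1}=WD'_zW^{-1},\qquad
W=(G'h)^\top\operatorname{diag}(\mu')Q'.
$$
Suppose that a tangent vector at $u^*$ annihilates all moments of length at most three. Differentiating gives $[W^{-1}\dot W,D_z']+\dot D_z'=0$. The commutator has zero diagonal, so $\dot G'=0$. The two-letter moments then show that $\operatorname{diag}(\mu')Q'$ has zero derivative. Its row sums give $\dot\mu'=0$, and hence $\dot Q'=0$.

The differential of the moment map is thus injective. On a small enough ball,
$$
\|u-u'\|\le C\max_{|v|\le3}|M_u(v)-M_{u'}(v)|.\tag{12}
$$

*Step 2: a deformation of $\mathbb A$.* Put $R^*=\operatorname{diag}(\mu^*)Q^*$. For $\phi\in\mathbb A$, define
$$
H=Gh,\qquad A=(R^*)^{-1}H^\top\operatorname{diag}(\mu)Q(I-\mathbf 1\mu)+\mathbf 1\mu,\qquad B=QH(Q^*)^{-1}.
$$
Here $A$ is $r\times K$, $B$ is $K\times r$, and $A\mathbf 1=\mathbf 1$. Define $\Phi_u(\phi)=(\tilde\mu,\tilde Q,\tilde G)$ by
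$$
\begin{aligned}
\tilde\mu&=\mu+(\mu'-\mu^*)A, & \tilde G&=G+H(G'-G^*),\\
\bar Q&=Q+B(Q'-Q^*)A,\qquad & \tilde Q&=\bar Q+\mathbf 1\{(\tilde\mu-\tilde\mu\bar Q)-(\mu-\mu Q)\}.
\end{aligned}
$$
Direct substitution shows that $\Phi_u$ maps $\mathbb A$ to itself, that $\Phi_{u^*}$ is the identity, and that
$$
\tilde\mu\tilde Q-\tilde\mu=\mu Q-\mu.\tag{13}
$$
The map is polynomial in $\phi$ and smooth in $u$. After shrinking the ball, each $\Phi_u$ is therefore injective on $\mathbb A_+$, has Jacobian at least $1/2$ there, and maps $\mathbb A_+$ into a fixed bounded set $\mathbb B$.

The same formulas make sense for any number of states. At the $r$-state triple $\phi^*$ we have $H=A=B=I$, so
$$
\Phi_u(\phi^*)=(\mu',Q',G').\tag{14}
$$

*Step 3: the new moments depend only on the old moments.* For $k\ge0$, call $\mu D_{v_1}Q\cdots D_{v_k}Q$ a *prefix* of length $k$, and call $QD_{v_1}\cdots QD_{v_k}\mathbf 1$ a *suffix* of length $k$. Any product
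$$
(\text{prefix})\,D_{z_1}Q\cdots QD_{z_i}\,(\text{suffix})
$$
is a moment of $\phi$. Since $\sum_zD_z=I$, a prefix times a suffix is a sum of moments, and a prefix times $Q$ is a sum of prefixes.

In the following list, the coefficients of each combination are polynomials in the moments of length at most three, and they depend smoothly on $u$.

- The rows of $A$, and the vector $\tilde\mu$, are combinations of prefixes of length at most one.
- The columns of $B$ are combinations of suffixes of length one.
- The matrix $\tilde Q-Q$ is a combination of rank-one matrices (suffix)(prefix), with lengths at most one and two respectively.

In addition, each $\tilde D_z$ is a linear combination of the $D_{z'}$ with coefficients depending only on $u$.

Expand $\tilde\mu\tilde D_{v_1}\tilde Q\cdots\tilde Q\tilde D_{v_k}\mathbf 1$ and cut each term at its rank-one factors. This expresses $M_{\Phi_u(\phi)}(v)$ as a polynomial in the moments of $\phi$ of length at most $|v|+3$. Its coefficients are bounded uniformly in $u$. The expansion does not involve the number of states, so by (14) this polynomial takes the value $M_u(v)$ at $M^*$. Consequently,
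$$
|M_{\Phi_u(\phi)}(v)-M_u(v)|\le C\eta\qquad(\phi\in T_\eta,\ |v|\le2r+1).\tag{15}
$$

*Step 4: packing.* Let $1^k$ denote the word repeating the first letter $k$ times, and give the empty word moment one. Put
$$
\Omega(\phi)=\det\big(M_\phi(1^{a+b})\big)_{0\le a,b\le r}.
$$
Since $M_\phi(1^{a+b})=\mu(D_1Q)^a(D_1Q)^b\mathbf 1$, this determinant vanishes for every $r$-state triple. By (13) and (15), all the sets $\Phi_u(T_\eta)$ lie in
$$
S_\eta=\{\phi\in\mathbb B:\ \|\mu Q-\mu\|_\infty\le\eta,\ |\Omega(\phi)|\le C\eta\}.
$$
By (12) and (15), two of them are disjoint whenever their parameters $u$ are more than a sufficiently large multiple of $\eta$ apart. The ball contains at least $c\eta^{-\Delta}$ points separated in this way. Hence
$$
\operatorname{vol}(T_\eta)\le C\eta^\Delta\operatorname{vol}(S_\eta).\tag{16}
$$

*Step 5: the volume of $S_\eta$.* Replace $Q$ by its row differences $W_k=Q_{k\cdot}-Q_{K\cdot}$, $k<K$, and the vector $\delta=\mu Q-\mu$, which has $K-1$ free coordinates. Since
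$$
Q_{K\cdot}=\mu+\delta-\sum_{k<K}\mu_kW_k,
$$
this is a polynomial change of coordinates with polynomial inverse and unit absolute Jacobian.

Let $\Omega_0(\mu,W,G)$ be the restriction of $\Omega$ to $\delta=0$. It is a nonzero polynomial. Indeed, take $Q=I$, $\mu$ uniform and distinct values $G_{k1}$. The matrix defining $\Omega$ is then the moment matrix of a measure with $K\ge r+1$ atoms, so it is positive definite.

On $S_\eta$ we have $\|\delta\|_\infty\le\eta$ and $|\Omega_0|\le C\eta$. For a fixed nonzero polynomial of degree at most $D$, where $D\ge1$, the part of a bounded set on which its absolute value is at most $t$ has volume at most $Ct^{1/D}$ (Brudnyi and Ganzburg, 1973). Thus $\operatorname{vol}(S_\eta)\le C\eta^{K-1+\gamma}$ with $\gamma=1/D$. Together with (16), this proves (11). ∎

### S2. Proof of Lemma 5

*Step 1: the event.* Put $N=\lfloor n/5\rfloor$. Call $\tau_i=2N+3i-1$, for $1\le i\le N$, the *probe times*. Define
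$$
U_{zz'}=\frac1N\#\{i:Z_{\tau_i-1}=z,\ Z_{\tau_i+1}=z'\},\qquad
T_{zy}=\#\{i:Z_{\tau_i-1}=z,\ Y^j_{\tau_i}=y\}.
$$
Let $U^*$ and $T^*$ be their means under $P^*$. The matrix $U^*=(G^*)^\top\operatorname{diag}(\mu^*)(Q^*)^2G^*$ has rank $r$. Let $4\delta>0$ be its $r$th largest singular value.

Using the operator norm for $U$, put $\mathcal A=\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3$, where
$$
\mathcal A_1=\Big\{\max_{|v|\le\ell}|\hat M_N(v)-M^*(v)|\le\frac x{\sqrt N}\Big\},\qquad
\mathcal A_2=\{\|U-U^*\|\le\delta\},
$$
$$
\mathcal A_3=\Big\{\sum_{z,y}\frac{|T_{zy}-T^*_{zy}|}{n\sigma_y}\le C_1J+x\Big\}.
$$
The frequencies in $\mathcal A_1$ are those of $(Z_t)$. For large $n$, they involve only times up to $2N$.

*Step 2: its probability under $P^*$.* Lemma 2 gives $P^*(\mathcal A_1^c)\le Ce^{-x}$.

Let $\xi_i=\psi(Z_{\tau_i-1},Y^j_{\tau_i},Z_{\tau_i+1})$, where $|\psi|\le1$ and $E^*(\xi_i^2\mid X_{\tau_i-2})\le v$. We claim that
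$$
E^*\exp\Big\{\sum_{i\le N}(\xi_i-E^*\xi_i)\Big\}\le Ce^{CNv}.\tag{17}
$$
Put $b(k)=E^*(\xi_i\mid X_{\tau_i-2}=k)$, so that $|b|\le\min(1,\sqrt v)$. The Poisson equation $u-(Q^*)^3u=b-(\mu^*b)\mathbf 1$ has a solution with $\|u\|_\infty\le C\|b\|_\infty$. The variables
$$
\xi_i-E^*\xi_i+u(X_{\tau_i+1})-u(X_{\tau_i-2})
$$
are bounded martingale differences with conditional variances at most $Cv$. Their conditional exponential moments are therefore at most $e^{Cv}$. The terms involving $u$ telescope, and (17) follows.

Applying (17) to small positive and negative multiples of indicators gives $P^*(\mathcal A_2^c)\le Ce^{-cn}$.

Next take $\psi(z,y,z')=\pm1/(n\sigma_y)$, with signs depending on $(z,y)$. We may take $v=J/n$, because $\sum_yg_y/(n\sigma_y)^2\le J/n$. A union bound over the $2^{LJ}$ choices of signs gives $P^*(\mathcal A_3^c)\le Ce^{-x}$ when $C_1$ is large enough.

*Step 3: a rank bound under $P_{K,j}$.* Let $G$ be the coarse emission matrix obtained from $F$. Let $\mathcal G$ be generated by $Q$, $G$, $X_{1:n}$ and the $Z_t$ at times that are not probe times. Define the $L\times K$ matrix
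$$
\Gamma_{zk}=\frac1N\#\{i:Z_{\tau_i-1}=z,\ X_{\tau_i}=k\}.
$$
The entries of $U-\Gamma QG$ are averages of the martingale differences
$$
1\{Z_{\tau_i-1}=z\}\big(1\{Z_{\tau_i+1}=z'\}-(QG)_{X_{\tau_i}z'}\big).
$$
By Azuma's inequality, the event $\mathcal A_4=\{\|U-\Gamma QG\|\le\delta\}$ satisfies $P_{K,j}(\mathcal A_4^c)\le Ce^{-cn}$. The matrix $\Gamma$ and the events $\mathcal A_1,\mathcal A_2,\mathcal A_4$ are $\mathcal G$-measurable.

On $\mathcal A_2\cap\mathcal A_4$, the $r$th singular value of $\Gamma QG$ is at least $2\delta$. Since $\|QG\|\le\sqrt K$, that of $\Gamma$ is at least $2\delta/\sqrt K$. By the Cauchy–Binet formula, some $r\times r$ minor of $\Gamma$ has absolute value at least $c$. Let $S$ be its set of columns.

*Step 4: integrating the fine coordinates.* Given $\mathcal G$ and $F$, the cells $Y^j_{\tau_i}$ are independent, and $T$ has mean $N\Gamma F$. Put
$$
\mathcal D=\sum_{z,y}\frac{|N(\Gamma F)_{zy}-T^*_{zy}|}{n\sigma_y},\qquad
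\Xi=\sum_{z,y}\varepsilon_{zy}\frac{T_{zy}-T^*_{zy}}{n\sigma_y},
$$
where $\varepsilon_{zy}$ is the sign of $N(\Gamma F)_{zy}-T^*_{zy}$.

Conditionally, $\Xi$ has mean $\mathcal D$. Up to a constant, it is a sum of independent variables bounded by one. Since $n\sigma_y\ge1$ and $\sum_zT^*_{zy}\le ng_y$, their second moments sum to at most
$$
\sum_{z,y}\frac{N(\Gamma F)_{zy}}{(n\sigma_y)^2}\le J+\mathcal D.
$$
The inequality $e^{-a}\le1-a+a^2$ for $|a|\le1$ now gives $E(e^{-\Xi/2}\mid\mathcal G,F)\le e^{J/4-\mathcal D/4}$. On $\mathcal A_3$ we have $\Xi\le C_1J+x$. Therefore
$$
P_{K,j}(\mathcal A_3\mid\mathcal G,F)\le e^{CJ+x-\mathcal D/4}.\tag{18}
$$

The rows $G_k$ are independent Dirichlet vectors whose parameters are the numbers of cells in the coarse classes. Denote their density by $\operatorname{dir}$. It equals $(J-1)!/(J-L)!$ times a multinomial probability, so $\operatorname{dir}\le J^{L-1}$.

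The variables generating $\mathcal G$ depend on $F$ only through $G$. Given $\mathcal G$, the vectors $(F_{ky})_{y\in\mathcal I}$ are thus independent, with densities at most $(J-1)!/\operatorname{dir}(G_k)$.

Work on $\mathcal A_2\cap\mathcal A_4$. In $\mathcal D$, keep only the terms with $y\in\mathcal I$ and with $z$ among the rows of the chosen minor. Fix the rows of $F$ outside $S$. For each $y\in\mathcal I$, integrating the corresponding factor of $e^{-\mathcal D/4}$ over $(F_{ky})_{k\in S}\in\mathbb R^r$ gives at most $c^{-1}(8n\sigma_y/N)^r$. Hence (18) yields
$$
P_{K,j}(\mathcal A_3\mid\mathcal G)\le e^{CJ+x}n^{\Delta/2}V\sum_{|S|=r}\prod_{k\in S}\frac1{\operatorname{dir}(G_k)}.
$$
The prior density of $(Q,G)$ is $\nu_K(Q)\prod_k\operatorname{dir}(G_k)$. It cancels these denominators, and its remaining factors are at most $CJ^{KL}$. Consequently,
$$
P_{K,j}(\mathcal A)\le e^{CJ+x}n^{\Delta/2}V\int P(\mathcal A_1\mid Q,G)\,dQ\,dG+Ce^{-cn}.\tag{19}
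$$

*Step 5: integrating the coarse coordinates.* We always have $d(\hat\mu,Q,G)\ge d_0(Q,G)$. So on $\mathcal A_1$, one of the finitely many deviations in Lemma 2 is at least $d_0(Q,G)-x/\sqrt N$. It follows that
$$
P(\mathcal A_1\mid Q,G)\le Ce^{-c(\sqrt Nd_0-x)_+^2}\le Ce^{x-\sqrt Nd_0}.
$$
By Lemma 7,
$$
\int e^{-\sqrt Nd_0}\,dQ\,dG=\int_0^\infty e^{-t}\operatorname{vol}\{d_0\le t/\sqrt N\}\,dt\le Cn^{-(\Delta+\gamma)/2}.
$$
Substitution in (19) completes the proof. ∎

### S3. Proof of Lemma 6

*Step 1: a set of large prior mass.* For each $k\le r$, choose a cell $y_k$ with $F^*_{ky_k}\ge1/J$. Let $\mathcal B$ be the set of parameters with $\|Q-Q^*\|\le n^{-1/2}$ and
$$
F_{ky}=\Big(1-\sum_{y'}v_{ky'}\Big)F^*_{ky}+v_{ky},\qquad0\le v_{ky}\le\sigma_y,\quad v_{ky_k}=0.
$$
By the Cauchy–Schwarz inequality, $\sum_y\sigma_y\le\zeta:=(1+\sqrt r)\sqrt{J/n}$. Take $\epsilon$ small enough that $\zeta\le1/2$. On $\mathcal B$,
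$$
F_{ky}\ge F^*_{ky}/2,\qquad|F_{ky}-F^*_{ky}|\le\zeta g_y+\sigma_y.\tag{20}
$$
Also, all entries of $Q$ and $Q^*$ are at least a constant $q_0>0$.

The map from $(v_{ky})_{y\ne y_k}$ to $(F_{ky})_{y\ne y_k}$ has determinant $F^*_{ky_k}\ge1/J$. Each of the $L$ cells outside $\mathcal I$ has $g_y\ge c/J$, and hence $\sigma_y\ge c(nJ)^{-1/2}$. Every cell has $\sigma_y\le Cn^{-1/2}$. The prior mass of $\mathcal B$ therefore satisfies
$$
\Pi(\mathcal B)\ge cn^{-r(r-1)/2}\prod_{k=1}^r\Big\{\frac{(J-1)!}J\prod_{y\ne y_k}\sigma_y\Big\}\ge e^{-CJ}V.\tag{21}
$$

*Step 2: stability of the filter.* Fix $(Q,F)\in\mathcal B$. Let $\pi_t$ and $\pi_t^*$ be the conditional laws of $X_t$ given $Y^j_{1:t-1}$ under $(Q,F)$ and $(Q^*,F^*)$. Their entries are at least $q_0$. Only cells with $g_y>0$ are observed under $P^*$. For these cells, put
$$
\omega_y=\min\{1,\ \zeta+\sigma_y/g_y\}.
$$
Since $\min(g_y,\sigma_y^2/g_y)\le4/n$,
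$$
\sum_yg_y\omega_y^2\le CJ/n.\tag{22}
$$

As in Atar and Zeitouni (1997), we use Hilbert's projective metric
$$
d_H(\pi,\pi')=\max_{k,l}\log\frac{\pi_k\pi_l'}{\pi_l\pi_k'}.
$$
Birkhoff's (1957) theorem states that right multiplication by a positive matrix contracts $d_H$ by the factor $\tanh(D/4)$, where $D$ is the largest distance between its rows.

The true filter update is the normalization of $\pi\mapsto\pi D_y^*Q^*$. Multiplication by $D_y^*$, restricted to its nonzero coordinates, does not increase $d_H$. The update thus contracts by a factor $\lambda<1$ depending only on $Q^*$.

Now let $\pi$ be a probability vector with entries at least $q_0$. By (20), all entries of $\pi D_yQ$ and $\pi D_y^*Q^*$ are at least $q_0^2g_y/2$, and corresponding entries differ by at most $C(\zeta g_y+\sigma_y)$. The distance between the two vectors is also bounded, since after normalization their entries are at least $q_0$. That distance is therefore at most $C\omega_y$.

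With $d_t=d_H(\pi_t,\pi_t^*)$, we obtain $d_1\le Cn^{-1/2}$ and $d_{t+1}\le\lambda d_t+C\omega_{Y_t^j}$. Hence
$$
\sum_{t\le2n}\|\pi_t-\pi_t^*\|^2\le C\sum_{t\le2n}d_t^2\le C+C\sum_{t\le2n}\omega_{Y_t^j}^2.\tag{23}
$$

*Step 3: a second moment bound.* The predictive cell probabilities $\alpha_t=\pi_tF$ and $\alpha_t^*=\pi_t^*F^*$ satisfy $\alpha_t^*(y)\le g_y$ and $\alpha_t(y)\ge q_0g_y/2$. With the convention $0/0=0$, put
$$
\chi_t=\sum_y\frac{\alpha_t^*(y)^2}{\alpha_t(y)}=1+\sum_y\frac{\{\alpha_t^*(y)-\alpha_t(y)\}^2}{\alpha_t(y)}.
$$
If $g_y<1/n$, the last summand is at most $\alpha_t^*(y)^2/\alpha_t(y)+\alpha_t(y)\le C/n$. Otherwise, (20) bounds it by $Cg_y(\|\pi_t-\pi_t^*\|^2+\zeta^2)+C/n$. Thus
$$
1\le\chi_t\le1+CJ/n+C\|\pi_t-\pi_t^*\|^2.\tag{24}
$$

Let $\tilde E$ denote expectation for the process whose conditional cell probabilities are $\alpha_t^*(y)^2/\{\alpha_t(y)\chi_t\}$. These probabilities are at most $Cg_y$. By (23) and (24), and then by successive conditioning with (22),
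$$
E^*\frac{p_j^*(Y_{1:2n})}{p(Y_{1:2n}\mid Q,F)}=\tilde E\prod_{t\le2n}\chi_t
\le e^{CJ}\,\tilde E\exp\Big(C\sum_{t\le2n}\omega_{Y_t^j}^2\Big)
\le e^{CJ}\Big(1+\frac{CJ}n\Big)^{2n}\le e^{C'J}.
$$

*Step 4: conclusion.* Put
$$
S_m=\frac1{\Pi(\mathcal B)}\int_{\mathcal B}\frac{p_j^*(Y_{1:m})}{p(Y_{1:m}\mid Q,F)}\,d\Pi(Q,F).
$$
Since $\chi_t\ge1$, this is a nonnegative $P^*$-submartingale. By Step 3 and Doob's inequality, $\max_{m\le2n}S_m\le e^{CJ+x}$ with probability at least $1-e^{-x}$. Jensen's inequality gives $(p_{r,j}/p_j^*)(Y_{1:m})\ge\Pi(\mathcal B)/S_m$. The lemma follows from (21). ∎
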